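\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\newtheorem{notation}{Notation}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{construction}{Construction}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\ri}{\operatorname{relint}}
\newcommand{\one}{\mathbf 1}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill$\square$\medbreak}

\begin{document}
\title{Split Rank of Lifted Triangle and Quadrilateral Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
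\maketitle

\begin{abstract}
Dey and Louveaux proved that, apart from type 1 triangles, all facets of the two-row relaxation with continuous non-basic variables have finite split rank. We determine how far this extends when integer non-basic variables are lifted into a facet. The data are rational, the continuous columns positively span the plane, and the facet induces a bounded lattice-free polygon. Every facet given by a type 3 triangle has a facet-defining lifting of infinite split rank with only three integer columns. More generally, we find, up to an absolute constant factor, the least $d$ such that every lifting of a given facet follows from finitely many rounds of disjunctions on $d$ integer linear forms. It is $1$ for maximal triangles of type 2 and $2$ for type 1. For type 3 triangles and maximal quadrilaterals its order is given by explicit ratios that describe the position of the integer points on the sides, and it is unbounded in both classes. If the polygon is not maximal lattice-free, then no $d$ suffices.
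\end{abstract}

\section{Introduction}
Dey and Louveaux~\cite{DL} studied the split rank of the facets of the convex hull of
\[
P(R,f):=\{(x,s)\in\Z^2\times\R^k_+\mid x=f+Rs\},
\]
where $f\in\Q^2\setminus\Z^2$ and $R=[r^1,\dots,r^k]\in\Q^{2\times k}$. These facets come from splits, triangles and quadrilaterals (Andersen et al.~\cite{ALWW}, Cornu\'ejols and Margot~\cite{CM}). Their theorem is that the split rank is infinite only for the triangle of type $T^1$, which underlies the example of Cook et al.~\cite{CKS}.

Two rows of a simplex tableau usually contain integer non-basic variables as well. Keeping their integrality gives
\[
P(R,G,f):=\{(x,s,y)\in\Z^2\times\R^k_+\times\Z^\ell_+\mid x=f+Rs+Gy\},
\]
where $G=[g^1,\dots,g^\ell]\in\Q^{2\times\ell}$. Cuts for this set are obtained by lifting a facet $\alpha^Ts\ge1$ of $\conv(P(R,f))$ to a valid inequality $\alpha^Ts+\beta^Ty\ge1$ (Dey and Wolsey~\cite{DW}, Conforti et al.~\cite{CCZ}, Basu et al.~\cite{BDP}). By the General Lifting proposition of~\cite{DL}, sufficiently large coefficients $\beta$ do not increase the split rank. The useful coefficients, however, are the small ones.

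This paper asks for which facets the theorem of Dey and Louveaux survives lifting, and how much stronger than splits the disjunctions must be when it does not. \emph{For every facet with positive coefficients, and with $\cone(R)=\R^2$, we determine up to an absolute constant factor the dimension of the disjunctions needed to derive all of its liftings in finitely many rounds.} The outcome differs sharply from the continuous case. The exceptional triangle $T^1$ needs only dimension two. Splits fail for every triangle of type $T^3$. The facet of split rank two in \cite[Example 5.1]{DL} has, for every $d$, a facet-defining lifting that is out of reach of $d$-dimensional disjunctions. On the other hand, splits suffice for a family of quadrilaterals whose minimal lifting is not unique.

The closest earlier results are the following. Basu et al.~\cite{BCM} extended the theorem of~\cite{DL} to any number of rows through the 2-hyperplane property, and Del Pia~\cite{DP} extended it to general polyhedra and families of lattice-free sets. These criteria decide finiteness for one given inequality from its tight points. We use a version of them, and our work lies in finding which configurations of tight points can occur among the liftings of a fixed facet. Li and Richard~\cite{LR}, Dash and G\"unl\"uk~\cite{DG} and Dash et al.~\cite{DGM} generalized the example of~\cite{CKS} to multi-branch splits and lattice cuts, using polyhedra designed for each dimension. Here there are always two rows, and $R$, $f$ and $\alpha$ are prescribed. On the positive side, Dash et al.~\cite{DDG} showed that cuts from planar lattice-free sets are crooked cross cuts, and Bhardwaj and Narayanan~\cite{BN} gave polynomial split proofs of such cuts for pure integer polytopes. Our lower bounds show that lifted two-row facets need not follow from planar disjunctions in any finite number of rounds.

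Section~\ref{sec:pre} contains the definitions, and Section~\ref{sec:main} states the results and outlines the proof. Section~\ref{sec:prop} collects properties of the rank. Section~\ref{sec:inf} constructs liftings of infinite rank, and Section~\ref{sec:valid} describes the columns that a lifting can have. Sections~\ref{sec:t3} and~\ref{sec:q2} treat triangles of type $T^3$ and quadrilaterals of type $Q^2$.

\section{Preliminaries}\label{sec:pre}
Throughout, $\cone(R)=\R^2$, and $\alpha^Ts\ge1$ is facet-defining for $\conv(P(R,f))$ with $\alpha_i>0$ for all $i$. This covers all triangle and quadrilateral facets for such $R$. A \emph{lifting} of $\alpha$ is an inequality $\alpha^Ts+\beta^Ty\ge1$, with $\beta\in\Q^\ell$, that is valid for $P(R,G,f)$ for some $\ell\ge0$ and $G\in\Q^{2\times\ell}$. We write $u=(x,y)$ for the integer variables and $|y|=\sum_jy_j$.

\subsection{Split Rank and $d$-Rank}
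We use the lattice closures of Dash et al.~\cite{DGM}.

\begin{definition}[$d$-rank]
Let $d\ge1$, let $X^0$ be the linear programming relaxation of $P(R,G,f)$, and let
\[
X^{t+1}:=\bigcap_{\Pi\in\Z^{d\times(2+\ell)}}\conv\{(x,s,y)\in X^t\mid \Pi u\in\Z^d\}.
\]
The $d$-rank of an inequality is the least $t$ such that it is valid for $X^t$. It is infinite if there is no such $t$.
\end{definition}

For $d=1$ the set $X^t$ is the $t^{\rm th}$ split closure, so the $1$-rank is the split rank. The $d$-rank is non-increasing in $d$. One round implies all $d$-branch split cuts, and all cuts obtained by applying a lattice-free set in $\R^d$ to $d$ integer linear forms. The forms may involve $y$ as well as $x$.

\begin{definition}[Lifting dimension]
$D(\alpha)$ is the least $d\ge1$ such that every lifting of $\alpha$ has finite $d$-rank. If there is no such $d$, then $D(\alpha)=\infty$.
\end{definition}

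\subsection{Facets of $\conv(P(R,f))$}
The induced lattice-free set $L_\alpha:=\conv\{f+r^i/\alpha_i\mid 1\le i\le k\}$ is a rational polygon. Its interior contains $f$ and no integer point. It is maximal lattice-free exactly when each side has an integer point in its relative interior. With the names used in~\cite{DL}, the maximal polygons are the following~\cite{DW}.
\begin{enumerate}
\item $T^1$: a triangle with integer vertices and one integer point inside each side.
\item $T^{2A}$: a triangle with a non-integer vertex, one integer point inside each of the two sides at this vertex, and at least two integer points on the third side.
\item $T^3$: a triangle containing exactly three integer points, one inside each side.
\item $Q^2$: a quadrilateral containing exactly four integer points, one inside each side.
\end{enumerate}
The types $T^{2B}$ and $Q^1$ of~\cite{DL} are not maximal. A triangle of type $T^{2B}$ is defined like $T^{2A}$, except that one of the two sides at the non-integer vertex has no integer point inside it.

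\begin{definition}[Ratios]\label{def:ratio}
Let $L_\alpha$ be of type $T^3$ or $Q^2$, with vertices $w^1,\dots,w^n$ in cyclic order and indices modulo $n$. Write the integer point on the side $w^iw^{i+1}$ as
\[
z^i=b_iw^i+a_{i+1}w^{i+1},\qquad b_i+a_{i+1}=1 .
\]
Thus $a_i$ and $b_i$ are the weights of $w^i$ in the two integer points next to it. Set
\[
\rho_i:=\max\{b_i/a_i,\,a_i/b_i\},\qquad \rho:=\max_i\rho_i,\qquad \sigma:=\max_{i\ne j}\rho_i\rho_j .
\]
\end{definition}

For quadrilaterals, $\rho>1$ is the ratio condition of~\cite{CM}.

\begin{observation}
For both types and every rational $\rho>1$ there is a facet with all $\rho_i$ equal to $\rho$.
\end{observation}
\begin{pf}
Let the $z^i$ be the vertices of the unit triangle or the unit square. Put $a=1/(1+\rho)$ and $b=1-a$, and solve $z^i=bw^i+aw^{i+1}$. For $n=4$ we get a square of circumradius less than $1$ centered at $(\frac12,\frac12)$, which contains no other integer point. For $n=3$, an integer point $\sum_in_iz^i$ with $n_i\in\Z$ and $\sum_in_i=1$ is in the triangle only if $bn_i+an_{i-1}\ge0$ for all $i$. If some $n_i<0$, this gives $n_{i-1}+n_i\ge1$, hence $n_{i+1}\le0$ and $bn_{i+1}+an_i<0$. So the triangle contains only the $z^i$. Take any rational interior point $f$ and $r^i=w^i-f$. Then $\sum_is_i\ge1$ is tight at the $n$ linearly independent vectors $be^i+ae^{i+1}$.
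\end{pf}

\section{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $f\in\Q^2\setminus\Z^2$ and $R\in\Q^{2\times k}$ with $\cone(R)=\R^2$. Let $\alpha^Ts\ge1$ be a facet-defining inequality for $\conv(P(R,f))$ with positive coefficients.
\begin{enumerate}[(i)]
\item If $L_\alpha$ is of type $T^{2A}$, then $D(\alpha)=1$. If it is of type $T^1$, then $D(\alpha)=2$.
\item If $L_\alpha$ is of type $T^3$, then $\max\{2,\sigma/40\}\le D(\alpha)\le5\sigma$. If also $\rho<2$, then $D(\alpha)=2$.
\item If $L_\alpha$ is of type $Q^2$, then $\rho/24\le D(\alpha)\le3\rho$. If also $\rho<2$, then $D(\alpha)=1$.
\item If $L_\alpha$ is not maximal lattice-free, in particular if it is of type $T^{2B}$ or $Q^1$, then $D(\alpha)=\infty$. For every $d$, there is a lifting of infinite $d$-rank with $8d+7$ integer columns.
\end{enumerate}
Whenever $1\le d<D(\alpha)$, a lifting of infinite $d$-rank can be chosen to be facet-defining for $\conv(P(R,G,f))$.
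\end{theorem}

Part (i) follows quickly from~\cite{DL} and the unique lifting theorem of~\cite{DW}, and is included to complete the classification. For $Q^2$ the theorem shows that all liftings have finite split rank if $\rho<2$, and that some do not if $\rho>24$. We do not locate the exact transition. For triangles we also bound the number of columns that it takes to defeat split cuts.

\begin{theorem}\label{thm:three}
Under the same assumptions, let $L_\alpha$ be of type $T^3$ or $T^{2B}$. There are three integer columns for which sequential lifting, in any order, gives a facet of infinite split rank. If $L_\alpha$ is of type $T^3$ and $\rho<2$, then every lifting with at most two integer columns has finite split rank.
\end{theorem}

\begin{example}\label{ex}
Consider the two rows
\[
x=\binom{1/3}{1/3}+\binom{-1}{0}s_1+\binom{1}{-1}s_2+\binom{0}{1}s_3
+\binom{1/2}{1/3}y_1+\binom{1/6}{1/2}y_2+\binom{1/3}{1/6}y_3 .
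\]
Without the $y$ variables, $s_1+s_2+s_3\ge1$ is a facet of type $T^3$, so its split rank is finite. Sequential lifting gives the facet
\[
s_1+s_2+s_3+\tfrac13(y_1+y_2+y_3)\ge1,
\]
whose split rank is infinite (see Section~\ref{sec:threecol}).
\end{example}

The proof has the following steps.
\begin{enumerate}
\item \emph{Counting columns (Section~\ref{sec:prop}).} Columns whose coefficient is no better than the trivial lifting can be deleted. If no tight point uses more than $N$ of the remaining columns, counted with multiplicity, then the $(N+2)$-rank is finite.
\item \emph{Chains (Section~\ref{sec:inf}).} Conversely, suppose that one column can be used $N$ times with room to spare. We replace it by many slightly perturbed copies that encode a parity system. This gives infinite $d$-rank for $d$ about $N/8$. If $L_\alpha$ is not maximal, then $N$ can be arbitrarily large.
\item \emph{Locating the non-trivial columns (Section~\ref{sec:valid}).} There are none for $T^1$ and $T^{2A}$. Up to integer translation, they lie above one point for $T^3$ and above two segments for $Q^2$.
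\item \emph{Matching the two counts (Sections~\ref{sec:t3} and~\ref{sec:q2}).} Both values of $N$ are of order $\sigma$ for $T^3$ and of order $\rho$ for $Q^2$.
\end{enumerate}

\section{Properties of the $d$-Rank}\label{sec:prop}
\subsection{Rank and Tight Points}
Fix a lifting, and put $\psi(v):=\min\{\alpha^Ts\mid Rs=v,\ s\ge0\}$. The largest value of $\zeta:=1-\alpha^Ts-\beta^Ty$ over the points of $X^0$ with a given $u=(x,y)$ is
\[
h(u):=1-\beta^Ty-\psi(x-f-Gy).
\]
This is a minimum of finitely many rational affine functions. Validity means that $h\le0$ on $\Z^2\times\Z^\ell_+$. A point of $\Z^2\times\Z^\ell_+$ with $h=0$ is \emph{tight}.

\begin{definition}
A finite non-empty set $F$ of tight points is \emph{raised} if $h>0$ somewhere on $\conv F$. It is \emph{$d$-separable} if $\Pi(\ri\conv F)\cap\Z^d=\emptyset$ for some $\Pi\in\Z^{d\times(2+\ell)}$.
\end{definition}

If $F$ is raised, then by concavity $h>0$ on all of $\ri\conv F$, which therefore contains no integer point.

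The next two lemmas adapt the arguments of Cook et al.~\cite{CKS}, Basu et al.~\cite{BCM} and Del Pia~\cite{DP} to the $d$-rank. We prove them in the form that we need.

\begin{lemma}[Infinite Rank]\label{lem:inf}
Let $F$ be raised and let $C\subseteq\ri\conv F$ be compact. If $\Pi(C)\cap\Z^d\neq\emptyset$ for every $\Pi\in\Z^{d\times(2+\ell)}$, then the lifting has infinite $d$-rank.
\end{lemma}
\begin{pf}
Above each point of $F$ choose a point of $P(R,G,f)$ with $\zeta=0$, and let $V$ be the convex hull of these points. Take $p\in\ri V$. Its $u$-part $\bar u$ lies in $\ri\conv F$, so $h(\bar u)>0$. Hence there is a vector $v$ with zero $u$-part such that $p+v\in X^0$ and $\zeta(p+v)>0$. By compactness, for small $\theta>0$ we have
\[
C\subseteq\theta\bar u+(1-\theta)\conv F,\qquad p\in\theta p'+(1-\theta)V\ \text{ for all }p'\in V.
\]
We show by induction that $p+\theta^{2t}v\in X^t$. Given $\Pi$, choose $u\in C$ with $\Pi u\in\Z^d$, and choose $p'\in\theta p+(1-\theta)V$ with $u$-part $u$. Then $p'+\theta^{2t+1}v\in X^t$. This point and $V$ both lie in $\conv\{(x,s,y)\in X^t\mid\Pi u\in\Z^d\}$, and hence so does $p+\theta^{2t+2}v$. Since $\Pi$ was arbitrary, the induction is complete. All the points $p+\theta^{2t}v$ violate the lifting.
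\end{pf}

\begin{lemma}[Finite Rank]\label{lem:fin}
If all $\beta_j>0$ and every raised set is $d$-separable, then the lifting has finite $d$-rank.
\end{lemma}
\begin{pf}
Call a rational affine function $\xi(u)$ \emph{admissible} if $\zeta-\xi$ strictly decreases along each extreme ray of $X^0$, if $h\le\xi$ on $\Z^2\times\Z^\ell_+$, and if the set $F(\xi)$ of these integer points with $h=\xi$ consists of tight points. The set $X^0\cap\{\zeta\ge\xi\}$ is then bounded, and $F(\xi)$ is finite. We prove by induction on $|F(\xi)|$ that $\zeta\le\xi$ has finite $d$-rank. The lemma is the case $\xi=0$.

Suppose $F(\xi)=\emptyset$. The split closures of a rational polyhedron are polyhedra~\cite{CKS}, and their intersection is the mixed integer hull (Del Pia and Weismantel~\cite{DPW}). Their intersections with $\{\zeta\ge\xi\}$ are therefore nested compact sets with no common point, and one of them is empty.

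Now let $F:=F(\xi)\ne\emptyset$.

Claim: if $\omega(u)$ is rational, affine, non-negative on $F$ and not identically zero on $F$, then $\zeta\le\xi+\epsilon\omega$ has finite $d$-rank for some $\epsilon>0$. Indeed, for all small $\epsilon$ the function $\zeta-\xi-\epsilon\omega$ decreases along the extreme rays, and the sets $X^0\cap\{\zeta\ge\xi+\epsilon\omega\}$ lie in a common bounded set. So only finitely many integer points matter. For small rational $\epsilon>0$ it follows that $\xi+\epsilon\omega$ is admissible and $F(\xi+\epsilon\omega)=\{u\in F\mid\omega(u)=0\}$. The induction hypothesis proves the claim. There are two cases.
\begin{enumerate}
\item $F$ is raised. Let $\Pi$ show that $F$ is $d$-separable. Only finitely many $q\in\Z^d$ occur as $\Pi u$ on $X^0\cap\{\zeta\ge\xi\}$. Each of them lies outside $\ri\conv\Pi(F)$. So there is a rational affine function $\omega_q$ with $\omega_q(q)\le0$ that is non-negative and not identically zero on $\Pi(F)$. By the claim, some $X^t$ satisfies inequalities $\zeta\le\xi+\epsilon_q\omega_q(\Pi u)$ for all these $q$. Every point of $X^t$ with $\Pi u\in\Z^d$ then satisfies $\zeta\le\xi$, and so does $X^{t+1}$.
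\item $F$ is not raised. Then $h=0$ on $\conv F$, and an affine piece $h'\ge h$ that is active at a relative interior point vanishes on $F$. So does $\xi$. Choose $\kappa>0$ such that $\chi:=\kappa(h'-\xi)$ has integer coefficients. On $X^0$ we have $\zeta\le\xi+\chi/\kappa$. By the claim, some $X^t$ satisfies $\zeta\le\xi+\epsilon(1-\chi)$. The disjunction $(\chi\le0)\vee(\chi\ge1)$ now gives $\zeta\le\xi$.
\end{enumerate}
In both cases $\zeta\le\xi$ has finite $d$-rank.
\end{pf}

\begin{proposition}[Few Columns]\label{prop:few}
If every tight point satisfies $|y|\le N$, where $N\in\Z_+$, then all $\beta_j>0$ and the lifting has finite $(N+2)$-rank.
\end{proposition}
\begin{pf}
Since $\alpha$ is a facet, there is a tight point $(x,0)$. For arbitrarily large integers $t$ we have $tg^j\in\Z^2$, and $h(x+tg^j,te^j)=-t\beta_j$. Validity and the bound on $|y|$ give $\beta_j>0$.

Let $F$ be raised, and let $J$ index the coordinates $y_j$ that are not constant on $F$. They are positive on $\ri\conv F$. If $|J|>N$, let $\Pi$ select $N+1$ of them. Their sum is at most $N$, so they cannot all be positive integers. If $|J|\le N$, let $\Pi$ select $x$ and $y_J$. A point of $\ri\conv F$ with integer image would be an integer point, which is impossible. Lemma~\ref{lem:fin} applies.
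\end{pf}

\begin{proposition}[Facets]\label{prop:facet}
For every lifting $\beta$ there are facet-defining liftings $\beta^1,\dots,\beta^m$, for the same $G$, such that $\beta$ is componentwise at least a convex combination of them. If $\beta$ has infinite $d$-rank, then so does some $\beta^t$.
\end{proposition}
\begin{pf}
Since the data are rational, $\conv(P(R,G,f))$ in the variables $(s,y)$ is a rational polyhedron in $\R^{k+\ell}_+$ with recession cone $\R^{k+\ell}_+$. Hence $(\alpha,\beta)\ge\sum_t\mu_t(\alpha^t,\beta^t)$ for some facets with right-hand side $1$ and some $\mu_t>0$ with sum $1$. Each $\alpha^t$ is valid for $P(R,f)$, and so it is tight on the whole facet defined by $\alpha$. Thus $\alpha^t=\alpha$. If all $\beta^t$ have finite $d$-rank, then so does $\beta$.
\end{pf}

This proves the last sentence of Theorem~\ref{thm:main}.

\subsection{Columns as Vectors in $\R^3$}
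As in the geometric approach to lifting of~\cite{CCZ,BDP}, it helps to add one dimension.

\begin{notation}
Let
\[
K:=\cone\{(r^i,\alpha_i)\mid1\le i\le k\}=\{(v,t)\mid\psi(v)\le t\},\qquad \Lambda:=\Z^2\times\{0\},\qquad\Gamma:=(-f,1)+\Lambda .
\]
The last entry of a vector is its \emph{cost}. We identify a point $x$ of the plane with $(x-f,1)$. Then $\Gamma$ is the set of integer points and $K$ is the cone over $L_\alpha$. Write $c\preceq c'$ if $c'-c\in K$, and $c\prec c'$ if $c'-c\in\inter K$. The $j^{\rm th}$ \emph{column} of a lifting is $c^j:=(g^j,\beta_j)$, and $c(y):=\sum_jy_jc^j$.
\end{notation}

\begin{definition}
A vector $c\in\R^3$ is \emph{valid} if no $\gamma\in\Gamma$ satisfies $c\prec\gamma$, and \emph{strictly valid} if no $\gamma\in\Gamma$ satisfies $c\preceq\gamma$. It is \emph{trivial} if $c\in\Lambda+K$.
\end{definition}

For $\gamma=(x-f,1)$, we have $h(x,y)>0$ exactly when the \emph{residual} $\gamma-c(y)$ is in $\inter K$, and $h(x,y)=0$ exactly when it is on the boundary of $K$. So rational columns define a lifting if and only if $c(y)$ is valid for all $y\in\Z^\ell_+$. A vector of cost greater than $1$ is strictly valid. A column is trivial when its coefficient is at least the trivial lifting $\min_{v\in\Z^2}\psi(g^j+v)$.

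Since $K$ is closed and its sections of constant cost are bounded, we have the following.

\begin{observation}[Perturbation]\label{obs:pert}
Let $\bar c\in\R^3$. For all $c$ close enough to $\bar c$, all $\gamma\in\Gamma$ and all $\lambda\in\Lambda$, the relation $c\preceq\gamma$ implies $\bar c\preceq\gamma$, and $\lambda\preceq c$ implies $\lambda\preceq\bar c$.
\end{observation}

\begin{observation}[Subsums]\label{obs:sub}
If $(x,y)$ is tight and $y'$ is an integer vector with $0\le y'\le y$, then $c(y')\notin\Lambda+\inter K$.
\end{observation}
Indeed, $\lambda\prec c(y')$ and $c(y)\preceq\gamma$ would give $c(y-y')\prec\gamma-\lambda\in\Gamma$.

The next proof follows that of the Simple Lifting proposition in~\cite{DL}.

\begin{proposition}[Trivial Columns]\label{prop:triv}
The $d$-rank of a lifting is at most the $d$-rank of the lifting obtained by deleting a trivial column.
\end{proposition}
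\begin{pf}
Let $c^\ell=(v,0)+\sum_i\mu_i(r^i,\alpha_i)$ with $v\in\Z^2$ and $\mu\ge0$. The map
\[
(x,s,y)\mapsto(x-y_\ell v,\ s+y_\ell\mu,\ y_1,\dots,y_{\ell-1})
\]
sends the larger relaxation into the smaller one and preserves $\zeta$. It acts on the integer variables by an integer matrix. By induction it sends each $X^t$ into the corresponding set of the smaller problem.
\end{pf}

\section{Liftings of Infinite Rank}\label{sec:inf}
\subsection{Three Integer Columns}\label{sec:threecol}
\begin{proposition}\label{prop:three}
Let $L_\alpha$ be a triangle whose integer points miss a class of $\Z^2/2\Z^2$. There are three integer columns for which sequential lifting, in any order, gives a facet of infinite split rank.
\end{proposition}
\begin{pf}
Let $\gamma^0=(x^0-f,1)$ be in the missing class. The vector $\gamma^0/2$ is strictly valid, since $\gamma^0/2\preceq\gamma$ would make $2\gamma-\gamma^0$ an integer point of $L_\alpha$ in the class of $\gamma^0$. Let $w^1,w^2,w^3$ be the vertices of $L_\alpha$. For small rational $\epsilon>0$ put
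\[
c^j:=\tfrac12\gamma^0-\epsilon w^j\qquad(j=1,2,3).
\]
By Observation~\ref{obs:pert}, $c(y)$ is strictly valid when $|y|=1$, and $c(y)\preceq\gamma$ implies $\gamma=\gamma^0$ when $|y|=2$. In the latter case the residual is $\epsilon(w^i+w^j)$, which is on the boundary of $K$. When $|y|\ge3$ the cost exceeds $1$. So we have a lifting, and the six points of $F:=\{(x^0,y)\mid y\in\Z^3_+,\ |y|=2\}$ are tight. The set $F$ is raised, since the residual at $y=\frac23\one$ is $\frac23\epsilon(w^1+w^2+w^3)\in\inter K$.

Let $C:=\{(x^0,y)\mid |y|=2,\ y\ge\frac12\one\}$. Take an integer linear form, and let its coefficients on $y$ be, without loss of generality, $\pi_1\le\pi_2\le\pi_3$. On $C$, the value $\pi^Ty$ ranges from $\pi_1+\frac12(\pi_2+\pi_3)$ to $\pi_3+\frac12(\pi_1+\pi_2)$. This interval contains the integer $\pi_1+\pi_3$. By Lemma~\ref{lem:inf} the split rank is infinite.

Since $(x^0,2e^j)$ is tight, no lifting gives $g^j$ a smaller coefficient. So sequential lifting produces these coefficients in any order, and Proposition~\ref{prop:facet} shows that the result is a facet.
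\end{pf}

A triangle of type $T^3$ contains three integer points. In a triangle of type $T^{2B}$, all integer points but one are collinear. Both therefore miss a class, and the first part of Theorem~\ref{thm:three} follows.

Example~\ref{ex} is this construction with $x^0=(1,1)$ and $\epsilon=\frac16$. For this $\epsilon$ we check validity directly. Here
\[
\psi(v)=\max\{-v_1-2v_2,\ 2v_1+v_2,\ v_2-v_1\}\ge\|v\|_\infty .
\]
The integer points within distance $\frac23$ of $f+g^j$ give $\min_{x\in\Z^2}\psi(x-f-g^j)=\frac23$ for each $j$. If $|y|=2$, then $\psi(x^0-f-Gy)=\frac13$, and every other integer point is at distance at least $\frac23$ from $f+Gy$. If $|y|\ge3$, the cost is at least $1$.

\subsection{Chains}
\begin{definition}[Chain]
Let $N\ge1$. An \emph{$N$-chain} is a vector $c\in\Q^3$, of cost strictly between $0$ and $1/(2N)$, such that $jc$ is strictly valid for all integers $j\ge1$ and is not trivial for $j=1,\dots,N$.
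\end{definition}

An $N$-chain is also an $N'$-chain for $1\le N'\le N$. The aim of this section is the following result.

\begin{proposition}\label{prop:chain}
If there is an $(8d+4)$-chain, then $\alpha$ has a lifting of infinite $d$-rank for some $G\in\Q^{2\times(8d+7)}$. Moreover, it has such a lifting for every rational matrix in a neighborhood of $G$.
\end{proposition}

Put $M:=4d+2$ and $N:=2M=8d+4$. We first describe the configuration of tight points.

\begin{construction}[Parity system]\label{con}
Consider the $2M+2$ variables $\bar y=(p_0,\dots,p_M,q_0,\dots,q_M)$. Let $Y$ be the set of non-negative integer vectors with $|\bar y|=N$, and let $W$ be the subspace
\[
p_{i-1}+p_i=2q_i\qquad(i=1,\dots,M).
\]
Aggregate these equations in the usual way: with $B:=2N+1$, set $A(\bar y):=\sum_{i=1}^MB^i(p_{i-1}+p_i-2q_i)$. Define the linear forms
\[
\varphi_1(\bar y):=p_0+A(\bar y),\qquad
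\varphi_2(\bar y):=\frac{2|\bar y|}{N}-p_0-\frac1N\sum_{i=1}^Mp_i-A(\bar y).
\]
For $p\in\R^{M+1}$, let $\Phi(p)$ be the unique point of $W$ with $p$-part $p$ and coordinate sum $N$.
\end{construction}

\begin{lemma}\label{lem:parity}
Let $\bar y\in Y$. If $\bar y\in W$ and $p_0=0$, then $\varphi_1=0<\varphi_2$. If $\bar y=\Phi(2e^0)$, then $\varphi_2=0<\varphi_1$. In all other cases $\varphi_1<0$ or $\varphi_2<0$.
\end{lemma}
\begin{pf}
Each $p_{i-1}+p_i-2q_i$ is an integer of absolute value less than $B$. So if $\bar y\notin W$, then $A(\bar y)$ is a non-zero multiple of $B$, and one of $\varphi_1,\varphi_2$ is negative. If $\bar y\in W$, then all $p_i$ have the same parity. They are not odd, since that would give $|\bar y|\ge2M+1$. So $p_0$ is even, and the statement follows from $\varphi_1=p_0$ and $\varphi_2=2-p_0-\frac1N\sum_{i\ge1}p_i$.
\end{pf}

\noindent\textbf{Proof of Proposition~\ref{prop:chain}:}
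Let $c$ be an $N$-chain and let $\gamma^0:=(-f,1)$. Choose rational vectors $v^1,v^2$ in the relative interiors of two different facets of $K$. Then $t_1v^1+t_2v^2$ lies in $K$ exactly when $t_1,t_2\ge0$, and in $\inter K$ exactly when $t_1,t_2>0$. The integer variables are $y=(y_0,\bar y)$, which makes $2M+3=8d+7$ in total. For small rational $\epsilon>0$, give $y_0$ the column $c^0$ and the $j^{\rm th}$ entry of $\bar y$ the column $c^j$, where
\[
c^0:=\gamma^0-Nc,\qquad c^j:=c-\epsilon\big(\varphi_1(e^j)v^1+\varphi_2(e^j)v^2\big)\quad(j=1,\dots,2M+2).
\]

Claim: these columns define a lifting. First take $\epsilon=0$, and suppose that $c(y)\preceq\gamma$ with $y\ne0$. We have $y_0\ne0$, because the multiples of $c$ are strictly valid. The cost of $c^0$ exceeds $\frac12$, so $y_0=1$ and $|\bar y|\le N$. Then $\gamma^0-\gamma\preceq(N-|\bar y|)c$. Since $c,\dots,Nc$ are not trivial, $|\bar y|=N$, and hence $\gamma=\gamma^0$.

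All costs are positive, so only finitely many $y$ matter. By Observation~\ref{obs:pert} the same conclusion holds for small $\epsilon>0$. For $\gamma=\gamma^0$, $y_0=1$ and $\bar y\in Y$, the residual is
\[
\epsilon\big(\varphi_1(\bar y)v^1+\varphi_2(\bar y)v^2\big).
\]
By Lemma~\ref{lem:parity} it is never in $\inter K$, which proves the claim. The tight points with $y\ne0$ are those in the first two cases of that lemma.

Claim: the $d$-rank is infinite. Let $u(p)$ be the point with $x=0$, $y_0=1$ and $\bar y=\Phi(p)$. The vectors $\Phi(0)$, $\Phi(2e^0)$ and $\Phi(Me^i)$, $1\le i\le M$, lie in $Y$. Let $F$ be the set of the corresponding tight points $u(p)$. It is raised, because $\varphi_1=\varphi_2=1$ at $\Phi(e^0)$. Put $\eta:=1/(2M)$ and
\[
C:=\Big\{u(1,\tilde p)\ \Big|\ \tilde p\in\R^M,\ \tilde p\ge\eta\one,\ \textstyle\sum_i\tilde p_i\le2d+\frac12\Big\}.
\]
Since $2d+\frac12<M/2$, this is a compact subset of $\ri\conv F$.

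Let $\Pi$ be an integer matrix with $d$ rows. Write $\Pi u(1,\tilde p)=\Pi u(1,\one)+H(\tilde p-\one)$ with $H\in\Q^{d\times M}$. The point $u(p)$ is integer whenever all entries of $p$ are odd integers. So $\Pi u(1,\one)$ and $2H$ are integer. Choose $t\in\R^M$, supported on a column basis of $H$, with $Ht=(1-\eta)H\one$. It has at most $d$ non-zero entries. Reduce them modulo $2$ to obtain $t'\in[0,2)^M$, and put $\tilde p:=\eta\one+t'$. Then $u(1,\tilde p)\in C$ and $H(\tilde p-\one)=H(t'-t)\in\Z^d$. Lemma~\ref{lem:inf} proves the claim.

Finally, perturb $G$ slightly. Let $\nu_i$ be the linear form with $\nu_i(0,0,1)=1$ that vanishes on the facet containing $v^i$. For every column except that of $p_0$, adjust the cost so that the value of $\nu_2$ on the column is unchanged. Then adjust the cost of the column of $p_0$ so that $\nu_1(c(y))$ is unchanged at $u(2e^0)$. The residuals of the tight points with $y\neq0$ stay in the relative interiors of their facets. No other residual enters $K$, by Observation~\ref{obs:pert}. So we again have a lifting for which $F$ is raised, and the second claim applies to it. \hfill$\square$\medbreak

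\subsection{$T^{2B}$, $Q^1$ and Other Non-maximal Sets}
\begin{proposition}\label{prop:nonmax}
If $L_\alpha$ is not maximal lattice-free, then there is an $N$-chain for every $N$.
\end{proposition}
\begin{pf}
Let $L'\supsetneq L_\alpha$ be convex and lattice-free, and let $v$ be a rational point of $(\inter L')\setminus L_\alpha$. Put $c:=\eta(v-f,1)$ for small rational $\eta>0$. If $jc\preceq(x-f,1)$, then $j\eta\le1$ and $x\in j\eta v+(1-j\eta)L_\alpha\subseteq\inter L'$, so $x$ is not integer. Hence $jc$ is strictly valid. For $j\le N$, Observation~\ref{obs:pert} at $\bar c=0$ shows that $\lambda\preceq jc$ is possible only for $\lambda=0$. But $jc\notin K$, since $v\notin L_\alpha$.
\end{pf}

Propositions~\ref{prop:chain} and~\ref{prop:nonmax} prove Theorem~\ref{thm:main}(iv).

\section{Valid Columns for Maximal Sets}\label{sec:valid}
\subsection{$T^1$ and $T^{2A}$}
The following is the unique lifting theorem of Dey and Wolsey~\cite{DW} in our notation.

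\begin{proposition}
If $L_\alpha$ is of type $T^1$ or $T^{2A}$, then every valid vector is trivial.
\end{proposition}
\begin{pf}
After a unimodular transformation and an integer translation, one side of $L_\alpha$ lies on $x_2=0$ and the other two pass through $(0,1)$ and $(1,1)$; see~\cite{DW}. So $L_\alpha=\{x\mid x_2\ge0,\ x_1-\mu x_2\ge-\mu,\ x_1+\nu x_2\le1+\nu\}$ for some $\mu,\nu$. For a given $c$, the relation $c\prec(x-f,1)$ reads
\[
x_2>\tau_0,\qquad x_1-\mu x_2>\tau_1,\qquad x_1+\nu x_2<\tau_2
\]
for certain numbers $\tau_0,\tau_1,\tau_2$. With the same numbers, $(i,j,0)\preceq c$ reads
\[
j\le\tau_0,\qquad i-\mu(j+1)\le\tau_1,\qquad i+1+\nu(j+1)\ge\tau_2 .
\]
Take $j=\lfloor\tau_0\rfloor$ and $i=\lfloor\tau_1+\mu(j+1)\rfloor$. The point $x=(i+1,j+1)$ satisfies the first two strict inequalities. If $c$ is valid, it fails the third, and so $(i,j,0)\preceq c$.
\end{pf}

By Proposition~\ref{prop:triv}, no lifting then has larger $d$-rank than $\alpha^Ts\ge1$. The split rank of that inequality is finite for $T^{2A}$ and infinite for $T^1$ \cite[Theorem 3.1]{DL}, and its $2$-rank is $1$. This proves Theorem~\ref{thm:main}(i).

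\subsection{$T^3$ and $Q^2$}
We use Definition~\ref{def:ratio}, regard $w^i$ and $z^i$ as vectors of cost $1$, and put $\delta_i:=b_i-a_i$. The points $z^i$ are the only points of $\Gamma\cap K$. Hence they form a unimodular triangle or a fundamental parallelogram of the lattice. For a triangle, a non-negative combination of the $w^i$ is in $\inter K$ if all three coefficients are positive. For a quadrilateral it suffices that two opposite vertices have positive coefficients.

\begin{lemma}[Standardization]
After possibly reversing the cyclic order, the following holds. For $T^3$, all $\delta_i>0$. For $Q^2$, either all $\delta_i>0$ or all $\delta_i=0$, and
\begin{equation}\label{eq:dep}
\delta_1w^1-\delta_2w^2=\delta_4w^4-\delta_3w^3 .
\end{equation}
\end{lemma}
\begin{pf}
Reversing the order exchanges the two weights at each vertex. For $T^3$, the integer point $z^i+z^{i+1}-z^{i+2}$ is not in $K$. Its coefficients on $w^i,w^{i+1},w^{i+2}$ are $\delta_i$, $a_{i+1}+b_{i+1}$ and $-\delta_{i+2}$. So $\delta_i\ge0$ implies $\delta_{i+2}>0$, and the $\delta_i$ are all positive or all negative. For $Q^2$, equation (\ref{eq:dep}) restates $z^1+z^3=z^2+z^4$. Up to scaling, the $w^i$ have a single linear dependence, and its coefficients are non-zero and alternate in sign.
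\end{pf}

From now on we use this order, so that $\rho_i=b_i/a_i$.

\begin{notation}
Let
\[
\lambda^i:=z^i-z^{i+1}=b_iw^i-\delta_{i+1}w^{i+1}-a_{i+2}w^{i+2}\in\Lambda .
\]
\begin{enumerate}[(i)]
\item For $T^3$, we write vectors in the basis $w^1,w^2,w^3$. Then $\preceq$ is the componentwise order and the cost is the sum of the coordinates. Let $a$, $b$, $\delta$ be the vectors with coordinates $a_i$, $b_i$, $\delta_i$, and put
\[
m^i:=a_iw^i-\delta_{i+1}w^{i+1}=z^{i-1}+z^i-b,\qquad E:=\{m^1\}.
\]
The three vectors $m^i$ are congruent modulo $\Lambda$.
\item For $Q^2$, put
\[
E_i:=\{a_iw^i+\theta(\delta_iw^i-\delta_{i+1}w^{i+1})\mid0\le\theta\le1\},\qquad E:=E_1\cup E_2 .
\]
The endpoints of $E_i$ are $a_iw^i$ and $a_{i+2}w^{i+2}+\lambda^i$. Since $\lambda^{i+2}=-\lambda^i$, we have $E_{i+2}=E_i-\lambda^i$.
\end{enumerate}
\end{notation}

The next proposition describes the valid columns outside the lifting region of~\cite{DW,CCZ}. For triangles it is a form of Scarf's result~\cite{Scarf} that, up to integer translation, three generic normals belong to just two maximal lattice-free triangles.

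\begin{proposition}\label{prop:valid}
Every valid vector that is not trivial lies in $E+\Lambda+K$.
\end{proposition}
\begin{pf}
The set $U:=(\{0\}\cup E)+\Lambda+K$ is closed. Suppose that $c\notin U$. Increase the cost of $c$ until it first reaches a point $\bar c\in U$. Then $c\prec\bar c$ and $\bar c\notin U+\inter K$. We show that $\bar c\preceq\gamma$ for some $\gamma\in\Gamma$, so that $c$ is not valid. We may translate by $\Lambda$ and shift indices cyclically.

\emph{Case 1: $\bar c$ is trivial.} We may assume that $\bar c$ is on the boundary of $K$. If $\bar c=0$, then $\bar c\preceq z^1$. Otherwise assume $\bar c=t_1w^1+t_2w^2$ with $t_1>0$ and $t_2\ge0$. For $t>b_i$ we have
\[
tw^i-\lambda^i=(t-b_i)w^i+\delta_{i+1}w^{i+1}+a_{i+2}w^{i+2}\succ0 .
\]
Hence $t_1\le b_1$ and $t_2\le b_2$. Suppose that $t_2>a_2$. Then all $\delta_i>0$. For $T^3$ we get $\bar c-m^2=(t_1,t_2-a_2,\delta_3)\succ0$. For $Q^2$, subtracting the point of $E_2$ with a small parameter $\theta>0$ leaves $t_1w^1+(t_2-a_2-\theta\delta_2)w^2+\theta\delta_3w^3\succ0$. Both contradict $\bar c\notin U+\inter K$. So $t_2\le a_2$, and $\bar c\preceq z^1$.

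\emph{Case 2: $\bar c$ is not trivial and the type is $T^3$.} We may assume that $\bar c=m^1+(t_1,t_2,0)=(a_1+t_1,\,t_2-\delta_2,\,0)$ with $t_1,t_2\ge0$. Neither $\bar c$ nor $\bar c-\lambda^1=(t_1-\delta_1,t_2,a_3)$ is in $K$. So $t_2<\delta_2$ and $t_1<\delta_1$, and $\bar c\preceq z^1$.

\emph{Case 3: $\bar c$ is not trivial and the type is $Q^2$.} Then all $\delta_i>0$. Let $\Delta$ be the vector in (\ref{eq:dep}). We may assume that $\bar c=a_1w^1+\theta\Delta+v$ with $v=\sum_it_iw^i$, all $t_i\ge0$, and $\theta\in[0,1]$ as large as possible. The endpoints of $E_1$ are trivial, so $0<\theta<1$. If $t_1>0$ or $t_4>0$, then $v-\epsilon\Delta\in K$ for small $\epsilon>0$, contrary to the choice of $\theta$. So $t_1=t_4=0$. If $t_2,t_3>0$, then $v+\epsilon\Delta\succ0$ for small $\epsilon>0$, contrary to $\bar c\notin U+\inter K$. Therefore
\[
\bar c=(a_1+\theta\delta_1)w^1+(t_2-\theta\delta_2)w^2\quad\text{or}\quad
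\bar c=a_1w^1+\theta\delta_4w^4+(t_3-\theta\delta_3)w^3 .
\]
The last coefficient is negative, since $\bar c\notin K$. So $\bar c\preceq z^1$ in the first case and $\bar c\preceq z^4$ in the second.
\end{pf}

\section{Triangles of Type $T^3$}\label{sec:t3}
In this section we prove Theorem~\ref{thm:main}(ii) and the second part of Theorem~\ref{thm:three}. In coordinates,
\[
z^1=(b_1,a_2,0),\quad z^2=(0,b_2,a_3),\quad z^3=(a_1,0,b_3),\quad m^3=(-\delta_1,0,a_3).
\]

\begin{lemma}\label{lem:t3}
\begin{enumerate}[(i)]
\item The only $\gamma\in\Gamma$ with $\gamma\preceq b$ are $z^1,z^2,z^3$. None of them satisfies $\gamma\prec b$.
\item If $c\succ m^3$, then $c$ is strictly valid. If $c\prec(0,\delta_2,b_3)$, then $c$ is not trivial.
\item The only $\lambda\in\Lambda$ with $\lambda\succ-a$ is $0$.
\end{enumerate}
\end{lemma}
\begin{pf}
(i) Write $\gamma=\sum_in_iz^i$ with integers $n_i$ of sum $1$. If $n_{i-1},n_i\ge1$, then $\gamma_i\ge a_i+b_i$. Otherwise exactly one $n_i$ is positive, and $\gamma=z^i+\sum_{j\ne i}|n_j|(z^i-z^j)$. Then $\gamma_i>b_i$ unless $\gamma=z^i$.

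(ii) If $m^3\prec\gamma$, then $z^2+z^3-\gamma\prec b$. If $\lambda\prec(0,\delta_2,b_3)=b-z^1$, then $z^1+\lambda\prec b$. Both contradict (i).

(iii) A non-zero $\lambda$ has coordinate sum $0$, so $\lambda_{i+2}>0$ for some $i$. If $\lambda\succ-a$, then $z^i+\lambda\succ0$. This is impossible, because $L_\alpha$ is lattice-free.
\end{pf}

\subsection{Lower Bound}
\begin{proposition}
$D(\alpha)\ge\max\{2,\sigma/40\}$.
\end{proposition}
\begin{pf}
Proposition~\ref{prop:three} gives $D(\alpha)\ge2$. Shift the indices so that $\sigma=\rho_2\rho_3$. Let $n_i:=\lceil\rho_i\rceil-1$, so that $1\le n_i<\rho_i$, and let $N:=\lfloor n_2n_3/2\rfloor$. Put $\lambda:=z^3-z^1=(-\delta_1,-a_2,b_3)$ and
\[
c:=\frac1{n_3}(-\delta_1,0,b_3)+\eta(1,1,-1)
\]
for small rational $\eta>0$.

Claim: if $N\ge1$, then $c$ is an $N$-chain. Since $\lambda$ has cost $0$, the cost of $c$ is $a_2/n_3+\eta$. This is less than $1/(2N)$, because $n_2a_2<b_2<1$. Write $j=tn_3+i$ with $t\ge0$ and $1\le i\le n_3$. Then
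\[
jc-t\lambda=\Big(-\frac{i}{n_3}\delta_1+j\eta,\ \ ta_2+j\eta,\ \ \frac{i}{n_3}b_3-j\eta\Big).
\]
We have $b_3/n_3>a_3$. So for small $\eta$ this vector is $\succ m^3$ for all $j\le n_3/a_2$. These multiples are strictly valid by Lemma~\ref{lem:t3}(ii), and the later ones have cost greater than $1$. If $j\le n_2n_3$, then $ta_2\le(n_2-1)a_2<\delta_2$. So $jc-t\lambda\prec(0,\delta_2,b_3)$ for small $\eta$, and $jc$ is not trivial. This proves the claim.

If $D(\alpha)=d$, then Proposition~\ref{prop:chain} gives $N\le8d+3$, so $n_2n_3\le16d+7$. Since $d\ge2$,
\[
\sigma\le(n_2+1)(n_3+1)\le2n_2n_3+2\le32d+16\le40d,
\]
as required.
\end{pf}

\subsection{Upper Bound}
\begin{proposition}
$D(\alpha)\le4\sigma+1\le5\sigma$.
\end{proposition}
\begin{pf}
By Propositions~\ref{prop:triv} and~\ref{prop:few}, it suffices to take a lifting without trivial columns and to show that every tight point satisfies $|y|+1\le4\sigma$. List the $N=|y|$ columns of the point with multiplicity, and let $S^0=0,S^1,\dots,S^N$ be their partial sums.

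Claim: let $i\le j$ and $\lambda\in\Lambda$, with $\lambda\ne0$ if $i=j$. Then $v:=S^j-S^i-\lambda$ satisfies neither $v\succ0$ nor $v\prec a$. The first relation is excluded by Observation~\ref{obs:sub}. For $i=j$, the second is excluded by Lemma~\ref{lem:t3}(iii). Let $i<j$. By Proposition~\ref{prop:valid}, $S^j-S^{j-1}\succeq m^3+\lambda'$ for some $\lambda'\in\Lambda$. Since $a=m^3+z^1$, the relation $v\prec a$ would give
\[
S^{j-1}-S^i\prec z^1+\lambda-\lambda'\in\Gamma .
\]
But $S^{j-1}-S^i$ is a possibly empty sum of columns, and so it is valid. This proves the claim.

Divide the $i^{\rm th}$ coordinate by $a_i$, so that $a$ becomes $\one$. Let $Z:=\R\one+(0,\frac12)^3$. Every vector of $Z-Z$ is $\succ0$ or $\prec\one$. By the claim, the cylinders $Z+S^i+\lambda$, for $0\le i\le N$ and $\lambda\in\Lambda$, are pairwise disjoint.

Project along $\one$, and normalize area so that the parallelogram spanned by $v$ and $v'$ has area $|\det(v,v',\one)|$. The image of $Z$ is a hexagon of area $\frac34$. The lattice $\Lambda$ has the basis $(1-\rho_1,-1,\rho_3)$, $(\rho_1,1-\rho_2,-1)$. Its image therefore has a fundamental domain of area
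\[
\rho_1\rho_2+\rho_2\rho_3+\rho_3\rho_1-(\rho_1+\rho_2+\rho_3)+3\le3\sigma .
\]
Hence $\frac34(N+1)\le3\sigma$.
\end{pf}

\begin{proposition}
If $\rho<2$, then every lifting has finite $2$-rank, and every lifting with $\ell\le2$ has finite split rank.
\end{proposition}
\begin{pf}
Delete the trivial columns. Translating a column by $\Lambda$ is a unimodular change of the integer variables and does not affect the rank. So by Proposition~\ref{prop:valid} we may assume that all $c^j\succeq m^1$. The hypothesis says that $\delta\prec a$. The vector $3m^1$ is congruent to $m^1+m^2+m^3=a-\delta\succ0$. By Observation~\ref{obs:sub}, tight points have $|y|\le2$, and so all $\beta_j>0$.

Let $z^*:=z^1+z^3-z^2$. A tight point $(\gamma,y)$ satisfies $\gamma\succeq|y|m^1$.
\begin{itemize}
\item If $|y|=0$, then $\gamma\in\{z^1,z^2,z^3\}$.
\item If $|y|=1$, then $z^1+z^3-\gamma\preceq b$. So $\gamma\in\{z^1,z^3,z^*\}$ by Lemma~\ref{lem:t3}(i).
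\item If $|y|=2$, then $\gamma\succeq2m^1=z^*-\delta\succ z^*-a$. So $\gamma=z^*$ by Lemma~\ref{lem:t3}(iii).
\end{itemize}
In suitable lattice coordinates, all tight points thus have $x\in\{0,1\}^2$.

Let $F$ be raised. If $x$ is not constant on $F$, then one of the forms $x_1$, $x_2$ shows that $F$ is $1$-separable. If $x$ is constant, then $|y|$ takes at most two consecutive values on $F$, and if it takes both, then $F$ is $1$-separable. So let $x$ and $|y|$ be constant. If at most two coordinates of $y$ vary, then $\conv F$ is a segment without integer points in its relative interior, and $F$ is again $1$-separable. Otherwise $\ell\ge3$ and, say, $y_1,y_2,y_3$ vary. On $\ri\conv F$ we then have $y_1,y_2>0$ and $y_1+y_2<2$, so $F$ is $2$-separable. Lemma~\ref{lem:fin} gives both statements.
\end{pf}

\section{Quadrilaterals of Type $Q^2$}\label{sec:q2}
In this section we prove Theorem~\ref{thm:main}(iii).

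\subsection{Lower Bound}
\begin{proposition}
$D(\alpha)\ge\rho/24$.
\end{proposition}
\begin{pf}
Shift the indices so that $\rho=\rho_1$, and let $N:=\lceil\rho/2\rceil-1$. Suppose that $N\ge1$. Choose a rational $t>a_1$ with $Nt<b_1/2$, and put $c:=tw^1+\eta(w^4-w^2)$ for small rational $\eta>0$. Its cost is $t<1/(2N)$. We show that $c$ is an $N$-chain by applying Observation~\ref{obs:pert} at the vectors $jtw^1$.

Claim: $jc$ is strictly valid. Only $j\le1/t$ needs to be considered. If $jtw^1\preceq\gamma$, then $\gamma$ is some $z^i$. It is not $z^2$ or $z^3$, which lie on facets of $K$ that do not contain $w^1$. It is not $z^4=b_4w^4+a_1w^1$, since $jt>a_1$. This leaves $z^1$. But $z^1-jc$ is a linear combination of $w^1$ and $w^2$ minus $j\eta w^4$, and so it is not in $K$.

Claim: $jc$ is not trivial for $j\le N$. If $\lambda\preceq jtw^1$, then $z^1-\lambda\succeq(b_1-jt)w^1+a_2w^2$, where both coefficients are positive. So $z^1-\lambda$ is a point $z^i$ whose facet contains $w^1$ and $w^2$, which means that $\lambda=0$. But $jc=jtw^1+j\eta w^4-j\eta w^2$ is not in $K$.

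If $D(\alpha)=d$, then $N\le8d+3$ by Proposition~\ref{prop:chain}, and this also holds if $N=0$. So $\rho\le2N+2\le16d+8\le24d$.
\end{pf}

\subsection{Upper Bound}
By Proposition~\ref{prop:valid}, each non-trivial column lies in one of the two classes $E_1+\Lambda+K$ and $E_2+\Lambda+K$.

\begin{lemma}\label{lem:count}
A tight point uses at most $\rho$ columns of each class, counted with multiplicity.
\end{lemma}
\begin{pf}
By symmetry and Observation~\ref{obs:sub}, it suffices to show that a sum of $N>\rho$ points of $E_1$ lies in $\Lambda+\inter K$. Such a sum equals $(N-\Theta)a_1w^1+\Theta(a_3w^3+\lambda^1)$ for some $\Theta\in[0,N]$. Choose $\theta\in[0,1]$ with $\Theta-\theta\in\Z$, taking $\theta=0$ if $\Theta=0$ and $\theta=1$ if $\Theta=N$. Modulo $\Lambda$, the sum is $v:=(N-\Theta)a_1w^1+\Theta a_3w^3+\theta\lambda^1$. From $\lambda^1=z^1-z^2=z^4-z^3$ we obtain
\begin{align*}
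v-\lambda^1&=\big(N-\Theta-(1-\theta)\rho_1\big)a_1w^1+(1-\theta)\delta_2w^2+(\Theta+1-\theta)a_3w^3,\\
v&=(N-\Theta+\theta)a_1w^1+(\Theta-\theta\rho_3)a_3w^3+\theta\delta_4w^4 .
\end{align*}
The numbers $\Theta+1-\theta$ and $N-\Theta+\theta$ are positive by the choice of $\theta$. Since $N>(1-\theta)\rho_1+\theta\rho_3$, at least one of $N-\Theta-(1-\theta)\rho_1$ and $\Theta-\theta\rho_3$ is positive. So $v-\lambda^1\succ0$ or $v\succ0$.
\end{pf}

\begin{proposition}
If $\rho<2$, then $D(\alpha)=1$. If $\rho\ge2$, then $D(\alpha)\le2\rho+2\le3\rho$.
\end{proposition}
\begin{pf}
Delete the trivial columns. By Lemma~\ref{lem:count}, tight points have $|y|\le2\lfloor\rho\rfloor$. Proposition~\ref{prop:few} gives the second statement, and shows that all $\beta_j>0$.

Let $\rho<2$, so that tight points have $y\in\{0,1\}^\ell$. Let $F$ be raised. If some $y_j$ varies on $F$, then the form $y_j$ shows that $F$ is $1$-separable. Otherwise $y$ is constant on $F$, and we regard $F$ as a subset of $\Z^2$. It lies in the set $\{x\mid h(x,y)\ge0\}$, which is a lattice-free quadrilateral homothetic to $L_\alpha$.

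If $\conv F$ is a segment, then it has no integer point in its relative interior, and $F$ is $1$-separable. If not, then $\conv F$ is a polygon with integer vertices and no interior integer point. Such a polygon lies between two consecutive lattice lines or is a triangle of type $T^1$ (Rabinowitz~\cite{Rab}). A triangle of type $T^1$ is maximal lattice-free, so it is not contained in a lattice-free quadrilateral. Hence $F$ is $1$-separable in every case, and Lemma~\ref{lem:fin} completes the proof.
\end{pf}

\begin{thebibliography}{99}
\bibitem{ALWW} K. Andersen, Q. Louveaux, R. Weismantel and L. A. Wolsey, \emph{Inequalities from two rows of a simplex tableau}, Proceedings of IPCO 2007, Springer, 1--15.
\bibitem{BCM} A. Basu, G. Cornu\'ejols and F. Margot, \emph{Intersection cuts with infinite split rank}, Math. Oper. Res. 37 (2012), 21--40.
\bibitem{BDP} A. Basu, S. S. Dey and J. Paat, \emph{Nonunique lifting of integer variables in minimal inequalities}, SIAM J. Discrete Math. 33 (2019).
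\bibitem{BN} A. Bhardwaj and V. Narayanan, \emph{Split cuts in fixed integer dimensions}, arXiv:2611.02169, 2026.
\bibitem{CCZ} M. Conforti, G. Cornu\'ejols and G. Zambelli, \emph{A geometric perspective on lifting}, Oper. Res. 59 (2011).
\bibitem{CKS} W. Cook, R. Kannan and A. Schrijver, \emph{Chv\'atal closures for mixed integer programming problems}, Math. Program. 47 (1990), 155--174.
\bibitem{CM} G. Cornu\'ejols and F. Margot, \emph{On the facets of mixed integer programs with two integer variables and two constraints}, Math. Program. 120 (2009).
\bibitem{DDG} S. Dash, S. S. Dey and O. G\"unl\"uk, \emph{Two dimensional lattice-free cuts and asymmetric disjunctions for mixed-integer polyhedra}, Math. Program. 135 (2012).
\bibitem{DG} S. Dash and O. G\"unl\"uk, \emph{On $t$-branch split cuts for mixed-integer programs}, Math. Program. 141 (2013).
\bibitem{DGM} S. Dash, O. G\"unl\"uk and D. A. Mor\'an R., \emph{Lattice closures of polyhedra}, Math. Program. 181 (2020).
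\bibitem{DP} A. Del Pia, \emph{On the rank of disjunctive cuts}, Math. Oper. Res. 37 (2012), 372--378.
\bibitem{DPW} A. Del Pia and R. Weismantel, \emph{On convergence in mixed integer programming}, Math. Program. 135 (2012).
\bibitem{DL} S. S. Dey and Q. Louveaux, \emph{Split rank of triangle and quadrilateral inequalities}, Math. Oper. Res. 36 (2011), 432--461. Statement numbers refer to arXiv:0906.0887.
\bibitem{DW} S. S. Dey and L. A. Wolsey, \emph{Two row mixed-integer cuts via lifting}, Math. Program. 124 (2010).
\bibitem{LR} Y. Li and J.-P. P. Richard, \emph{Cook, Kannan and Schrijver's example revisited}, Discrete Optim. 5 (2008).
\bibitem{Rab} S. Rabinowitz, \emph{A census of convex lattice polygons with at most one interior lattice point}, Ars Combin. 28 (1989).
\bibitem{Scarf} H. E. Scarf, \emph{Production sets with indivisibilities, Part II: The case of two activities}, Econometrica 49 (1981).
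\end{thebibliography}
\end{document}
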